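# A Short Proof of the Three-Node Theorem for Minimum Cost Capacity Installation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the complete directed graph on three nodes, with a nonnegative demand for every ordered pair of nodes. Capacity is bought on the arcs in whole units, and must allow all demands to be routed at the same time. Bienstock, Chopra, Günlük and Tsai showed that the convex hull of the feasible capacity vectors is described by nonnegativity, twelve partition inequalities and one total capacity inequality.

We give a short, self-contained proof of their theorem. We first arrange the six arcs around a hexagon, so that each of the twelve inequalities involves consecutive arcs. Next, one counting argument shows that every extreme point of the proposed description has an integer total or a zero coordinate. In both cases, rounding down its partial sums leaves the point unchanged, so the point is integral.

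## 1 Problem Definition and Earlier Work

This paper concerns the following instance of the *Minimum Cost Capacity Installation* problem. Let $G=(V,A)$ be the complete directed graph on $V=\{1,2,3\}$. With each arc $a=(u,v)$ we associate a commodity, of which $d_a\ge 0$ units must travel from $u$ to $v$. Demands need not be integral, and a commodity may be split among paths. A vector $y\in\mathbb R^A_+$ is *feasible* if all commodities can be routed together with total flow at most $y_a$ on each arc $a$. The polyhedron of interest is

$$P(C)=\operatorname{conv}\{y\in\mathbb Z^A_+ : y \text{ is feasible}\}.$$

For a vector $x$ and a set $I\subseteq A$ we write $x(I)=\sum_{a\in I}x_a$.

Bienstock, Chopra, Günlük and Tsai [5, Proposition 3.2] showed that $P(C)$ consists of the nonnegative vectors satisfying the partition inequalities and the *total capacity inequality* $y(A)\ge b$. Here $b$ is the least total capacity of a feasible integral vector. Our objective is a simple proof of this theorem for all nonnegative demands, including the fact that the total capacity inequality is a Chvátal-Gomory cut.

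The rest of this section reviews earlier work. In Section 2 we put the partition inequalities in cyclic form and show that they characterize the feasible integral vectors. In Section 3 we prove the theorem.

### 1.1 Earlier Work

Three-node descriptions were obtained for undirected capacities in [8] and for bidirected capacities in [6]. Those polyhedra have three capacity variables, whereas $P(C)$ has six. See [1] for a survey. For the proof of the directed theorem, [5] refers to the discussion paper [4]. We know of no other proof. We have not been able to consult [4], and so make no detailed comparison with it.

The routing argument in Claim 2.1 is that of [5, Claim 3.1], and is included for completeness. Two further ideas come from the study of matrices with circularly consecutive ones. Passing to partial sums and rounding them is due to Bartholdi, Orlin and Ratliff [2]. Cycles of constraints and their winding numbers are used by Eisenbrand, Oriolo, Stauffer and Ventura [7] and by Bianchi, Nasini, Tolomei and Torres [3]. In particular, identity (3) below corresponds to [3, Corollary 4.2].

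The general theory describes the integer hull by a whole family of circuit inequalities [3, Theorem 4.8]. It leaves the task of showing that a single inequality suffices here, which is false for arbitrary right-hand sides (see the last remark). We bypass that theory and argue directly. The proof needs no list of extreme points, no closed formula for $b$, and no case distinction on the fractional parts of the demands. It assumes only the path decomposition of flows and the basic properties of extreme points of polyhedra.

## 2 Partition Inequalities on a Hexagon

Number the arcs as follows, reading arc numbers modulo 6.

| number | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| arc | $(1,2)$ | $(1,3)$ | $(2,3)$ | $(2,1)$ | $(3,1)$ | $(3,2)$ |

Commodity $i$ then has exactly two paths: the arc $i$ itself, and the *detour* formed by its two neighbors $i-1$ and $i+1$.

Call a set of two or three cyclically consecutive arcs a *window*. The six windows of size two are the sets of arcs leaving a node or entering a node. The six windows of size three are the sets $\{(u,v),(u,t),(v,t)\}$, one for each ordering $u,v,t$ of the nodes. Hence the twelve *partition inequalities* (r1)–(r12) of [5] are exactly

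$$y(W)\ \ge\ \lceil d(W)\rceil\qquad\text{for every window } W. \tag{1}$$

Let $\mathcal R$ be the set of all $y\in\mathbb R^6_+$ satisfying (1).

**Claim 2.1** *An integral vector $y\ge 0$ is feasible if and only if $y\in\mathcal R$.*

**Proof:** If $W$ is a window and $i\in W$, both paths of commodity $i$ meet $W$. A feasible $y$ therefore has $y(W)\ge d(W)$, and (1) follows because $y(W)$ is an integer.

Conversely, let $y\in\mathcal R$. Send $\min\{d_i,y_i\}$ units of each commodity $i$ directly, and the rest along its detour. Call arc $i$ *short* if $y_i<d_i$. By (1), two neighbors are never both short. So a short arc $i$ receives no detoured flow and carries exactly $y_i$. If $i$ is not short, let $W$ consist of $i$ and its short neighbors. The flow on $i$ is

$$d_i+\sum_{j\in W\setminus\{i\}}(d_j-y_j)\ =\ y_i+d(W)-y(W).$$

This is at most $y_i$, since $W$ is either a window or $\{i\}$. □

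## 3 P(C) on Three Nodes

### 3.1 Adding the Total Capacity Inequality

Define

$$\beta=\Big\lceil\,\min_{y\in\mathcal R}y(A)\Big\rceil,\qquad Q=\{y\in\mathcal R : y(A)\ge\beta\}. \tag{2}$$

By construction, $y(A)\ge\beta$ is a Chvátal-Gomory cut for $\mathcal R$. We will see that $\beta=b$. The next two claims show that the extreme points of $Q$ are integral. A window is *tight* at $y$ if its inequality (1) holds with equality.

**Claim 3.1** *If $y$ is an extreme point of $Q$, then $y(A)$ is an integer or some $y_i$ is zero.*

**Proof:** Suppose that neither holds. Then $y(A)>\beta$ and every $y_i>0$, so there are six tight windows with linearly independent incidence vectors $\chi^W$. At most three of them have size three. Indeed, the windows of size three form three complementary pairs, and two complementary tight windows would make $y(A)$ an integer.

Regard $1,\dots,6$ as the sides of a hexagon, in clockwise order. Each window is a path along the boundary, and we view it as an edge joining the two end corners of that path. Our six edges on six corners contain a cycle, possibly a pair of parallel edges. Following this cycle gives a closed walk on the boundary. Let $F$ be the set of windows walked clockwise and $B$ the set walked counterclockwise. Since the walk is closed, the net number of clockwise traversals is the same integer $w$ on every side:

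$$\sum_{W\in F}\chi^W-\sum_{W\in B}\chi^W\ =\ w\,(1,1,1,1,1,1). \tag{3}$$

Linear independence gives $w\neq0$, and by reversing the walk if necessary we may assume $w>0$. Taking the inner product of (3) with $y$ shows that $w\,y(A)$ is an integer. Hence $w\ge2$, and the coordinates of the right side of (3) sum to at least $12$.

If $B$ were nonempty, then $|F|\le5$, and the coordinates of the left side would sum to at most

$$3+3+3+2+2-2=11.$$

So $B$ is empty. For every $x\in\mathcal R$ we now have

$$w\,x(A)=\sum_{W\in F}x(W)\ \ge\ \sum_{W\in F}y(W)=w\,y(A).$$

Thus $y$ attains the minimum in (2), contradicting $y(A)>\beta$. □

**Claim 3.2** *Every extreme point $y$ of $Q$ is integral.*

**Proof:** A cyclic shift of the arc numbers preserves the form of (1) and (2). By Claim 3.1 we may therefore assume that $y(A)$ is an integer or that $y_6=0$. Put $s_0=0$ and $s_j=y_1+\dots+y_j$, and define an integral vector $z$ by

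$$z_j=\lfloor s_j\rfloor-\lfloor s_{j-1}\rfloor,\qquad j=1,\dots,6.$$

For $I=\{i,\dots,j\}$ with $1\le i\le j\le 6$, we have $y(I)=s_j-s_{i-1}$ and $z(I)=\lfloor s_j\rfloor-\lfloor s_{i-1}\rfloor$. Hence, for every such $I$,

$$y(I)\in\mathbb Z\quad\Longrightarrow\quad z(I)=y(I). \tag{4}$$

We show that every constraint of $Q$ that is tight at $y$ also holds with equality at $z$. An extreme point is the unique solution of these equations, so this will give $y=z$.

All right-hand sides are integers. Thus (4) settles every tight constraint except those of the three windows that wrap around, namely $\{6,1\}$, $\{6,1,2\}$ and $\{5,6,1\}$. Let $W$ be one of these, and suppose that it is tight.

- Suppose $y(A)$ is an integer. Apply (4) to $A$ and to $A\setminus W$, and subtract.

- Suppose $y_6=0$, so that $z_6=0$ by (4). If $W$ is $\{6,1\}$ or $\{6,1,2\}$, apply (4) to $W\setminus\{6\}$. If $W=\{5,6,1\}$, note that (1) gives $y_5\ge\lceil d_5+d_6\rceil$ and $y_1\ge\lceil d_6+d_1\rceil$, while $d_6\ge0$ gives
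$$y_5+y_1=\lceil d_5+d_6+d_1\rceil\ \le\ \lceil d_5+d_6\rceil+\lceil d_6+d_1\rceil. \tag{5}$$
Both lower bounds are therefore attained. So $y_5$ and $y_1$ are integers, and (4) applies to $\{5\}$ and $\{1\}$.

In each case $z(W)=y(W)$. □

### 3.2 The Complete Description

**Proposition 3.3** (Bienstock, Chopra, Günlük and Tsai) *For the complete directed graph on three nodes and any demands $d\ge0$,*

$$P(C)=\{\,y\in\mathbb R^6_+ :\ y \text{ satisfies (1) and } y(A)\ge b\,\},$$

*where $b$ is the least total capacity of a feasible integral vector. Moreover $b=\beta$, so the total capacity inequality is a Chvátal-Gomory cut for $\mathcal R$.*

**Proof:** A feasible integral vector lies in $\mathcal R$ by Claim 2.1 and has an integer total, so it lies in $Q$. Hence $P(C)\subseteq Q$.

Conversely, $Q$ lies in the nonnegative orthant, so each of its points is a convex combination of extreme points plus a nonnegative vector. The extreme points belong to $P(C)$ by Claims 3.2 and 2.1. Also, $P(C)$ is closed under adding nonnegative vectors, because extra units of capacity preserve feasibility. Thus $Q=P(C)$.

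Finally, take a minimizer in (2) and raise one coordinate until the total is $\beta$. The resulting point is in $Q$, so $\beta=\min_{y\in Q}y(A)=\min_{y\in P(C)}y(A)=b$. □

In [5], partition inequalities are also defined with other integer weights. These are valid for $P(C)$, so including them does not change the polyhedron.

**Remark:** The total capacity inequality cannot be dropped. In the example of [5], $d_4=0$ and all other demands equal $1/2$. The windows $\{6,1,2\}$, $\{3,4\}$, $\{5,6,1\}$, $\{2,3\}$, $\{4,5\}$ go twice around the hexagon, and their inequalities add up to $2y(A)\ge7$. The point $(1,\frac12,\frac12,\frac12,\frac12,\frac12)\in\mathcal R$ attains this bound, and is cut off by $y(A)\ge b=4$.

**Remark:** Apart from integrality, the inequality in (5) is the only property of the right-hand sides used in Claims 3.1 and 3.2. Some such property is needed. Give right-hand side $1$ to the windows $\{2,3\}$, $\{3,4\}$, $\{4,5,6\}$, $\{5,6,1\}$, $\{6,1,2\}$, and $0$ to the others. Then $(\frac12,\frac12,\frac12,\frac12,\frac12,0)$ is an extreme point with total $5/2$, while $(0,0,1,0,0,1)$ is an integral solution with total $2$. No valid lower bound on $y(A)$ removes the fractional point.
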